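# THE PRICE OF ALLOCATING REASONING EFFORT ACROSS QUESTIONS WITHOUT GROUND TRUTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A swarm of reasoning agents should spend computation on the questions where it improves the vote. We ask whether payments computed from answers alone can induce this, in a symmetric signal model where agents see each question's difficulty and the payment rule does not. With $n$ agents, $m$ questions and total payment budget $B\ge(mn)^3$, the best truthful symmetric equilibrium of the best rule has worst-case welfare loss $\Theta(\min\{n,\log B\}^{-\gamma})$ per question. Here $\gamma=1/2$ for two answer options and $\gamma=3/2$ for any fixed larger number. In such equilibria, pairwise rules have asymptotically no better worst case than paying nothing. Symmetry is the obstacle: giving seven agents special roles yields a truthful equilibrium with loss $O(n^{-1/2})$ at polynomial budget.

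## 1 INTRODUCTION

A requester who runs many reasoning agents wants them to think longer on some questions than on others. Without answer keys, it can pay them only from their reports. Anonymous (2027) shows that, in a symmetric signal model, a large enough excess-agreement reward sustains a truthful symmetric equilibrium at maximum effort. That paper also characterizes the rewards that select a given reasoning setting against fixed peers. As a next step it proposes controllers that distribute computation over tasks, and it names determinant mutual information (DMI; Kong, 2020) as an alternative payment.

Distributing computation creates a conflict. Agreement rewards an agent's accuracy in proportion to the accuracy of its peers, so the incentive is strongest where the vote needs it least. A reward large enough to matter on hard questions buys useless computation on easy ones. This leads to our question: **how well can any payment computed from answers allocate reasoning across questions of different difficulty?**

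We answer it up to constants for truthful symmetric equilibria, in which every agent's effort is the same function of the question's type. Guaranteeing a small welfare loss $\varepsilon$ on every workload requires a budget of $\exp(\Omega(\varepsilon^{-2}))$ with two answer options, and $\exp(\Omega(\varepsilon^{-2/3}))$ with more. The bound allows any number of agents and questions. It also lets the designer know the workload and choose among these equilibria. A rule that knows nothing about the workload attains the same exponents. We then show that the exponential price disappears when a few agents play different roles.

Peer prediction with costly effort is well studied for statistically identical tasks (Dasgupta & Ghosh, 2013; Shnayder et al., 2016; Kong, 2022; Zhang & Schoenebeck, 2023) and for a single jury decision (Caragiannis & Schwartzbach, 2023). Mandal et al. (2016) obtain truthfulness on heterogeneous tasks, without optimizing the allocation of effort. Cai et al. (2015) implement efficient effort when reports are unbiased numerical estimates; categorical reports instead shrink toward chance by an unknown factor. Surrogate scoring rules undo that factor when it is common to all tasks (Liu & Chen, 2018). Here it varies by question and depends on effort. Recent lower bounds count the tasks needed for dominant truthfulness (Kong, 2026; Aznag et al., 2026), whereas ours persist at every number of tasks. To our knowledge, no earlier work determines the welfare cost of hidden difficulty over all answer-based payments.

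Several ideas are borrowed. Distorted attention across tasks is the subject of Holmström & Milgrom (1991), and unequal treatment of identical agents is that of Winter (2004). Approximating a nonsmooth function by a polynomial and estimating the polynomial without bias comes from Lepski et al. (1999) and Cai & Low (2011). After rescaling, our two-option rate has the form of the rate for learning a population of coin biases (Vinayak et al., 2019). Their lower bound arises from an unknown distribution. Ours holds for a known distribution and arises from equilibrium conditions.

## 2 Questions, Payments and Welfare

**What agents observe.** There are $n\ge2$ agents and $m\ge1$ questions, each with a uniform true label $Y\in[L]$. We fix $L\ge2$; constants in $O,\Omega,\Theta$ depend only on $L$. A signal of *reliability* $v\in[0,1]$ has law

$$P_v(z\mid y)=\frac{1-v}{L}+v\,\mathbf 1\{z=y\}. \tag{1}$$

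It is correct with probability $p(v)=1/L+v/\kappa$, where $\kappa=L/(L-1)$. Signals are independent given the label and the reliabilities. This is the channel of Anonymous (2027).

**What agents choose.** A question's *type* $\theta$ consists of an interval $[a_\theta,b_\theta]\subseteq[0,1]$ of available reliabilities and a continuous, convex, nondecreasing cost $c_\theta$ on that interval. Randomizing over a finite menu of reasoning settings gives such a cost, after dominated settings are removed. The cheapest setting may already be informative. A *workload* $\mu$ is a finitely supported distribution of types. All types and labels are drawn independently. Each agent sees the types, chooses a reliability for each question, receives its signals and sends reports $R_i^t\in[L]$.

**How agents are paid.** A *rule* pays agent $i$ an arbitrary real function $\pi_i$ of all $nm$ reports. It does not see types, reliabilities or labels. Randomized payments can be replaced by their conditional means. Utility is expected payment minus total cost.

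An *allocation* assigns reliability $v_{i\theta}$ to agent $i$ on every question of type $\theta$. It is *symmetric* if $v_{i\theta}=v_\theta$ for all $i$. A rule *implements* an allocation if following it and reporting truthfully is a Nash equilibrium. It does so *within budget $B$* if $\sum_i\mathbb E|\pi_i|\le B$ in that equilibrium. For nonnegative payments, this sum is the requester's expected outlay.

**What the requester values.** The requester takes a plurality vote, breaks ties uniformly, and values a correct answer at 1. Welfare on a question is the vote's accuracy minus all agents' costs; payments are transfers. Let $A_n(v)$ be the accuracy at common reliability $v$. The *loss* of an allocation is

$$\sum_\theta\mu_\theta\Big(\max_{w\in[a_\theta,b_\theta]}\{A_n(w)-nc_\theta(w)\}-\text{welfare on type }\theta\Big). \tag{2}$$

Two baselines set the scale. Paying nothing implements the cheapest settings and loses at most $1-1/L$. With answer keys, paying everyone for a correct vote implements a symmetric allocation with zero loss within budget $mn$ (Appendix A).

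## 3 Do pairwise payments put computation where it helps?

In a symmetric equilibrium, one polynomial describes the incentives on all question types. Call a rule *$k$-peer* if each $\pi_i$ is a sum of terms, each involving the reports of agent $i$ and at most $k$ others, on any number of questions. Raw agreement, excess agreement and DMI are 1-peer, or *pairwise*. Say that a type has *price* $r$ if $nc_\theta(w)=r(w-a_\theta)$.

**Lemma 1 (Incentive curve).** *Suppose a rule implements a symmetric allocation $(v_\theta)$. There is a real polynomial $g$ with the following properties.*

1. *Its degree is at most $n-1$, and at most $k$ for a $k$-peer rule. Also $g(0)=0$, and $g$ is odd if $L=2$.*
2. *For every type in the workload, $g(v_\theta)\ge0$.*
3. *If a type in the workload has price $r$, then $g(v_\theta)\le r$ unless $v_\theta=b_\theta$, and $g(v_\theta)\ge r$ unless $v_\theta=a_\theta$.*

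Appendix A constructs $g$ as the swarm's marginal payment for reliability. Efficiency calls for $g\approx A_n'$. However, $A_n'(0)$ has order $\sqrt n$ and $g(0)=0$. A pairwise rule must bridge this gap with a straight line.

**Proposition 2 (Pairwise rules).** *For every $\eta\in(0,1/8)$ and all sufficiently large $n$, there is a two-type workload on which every symmetric allocation implemented by a pairwise rule has loss at least $1-1/L-3\eta$. This holds for every $m$ and every budget.*

*Proof.* A hard type has mass $1-\eta$, interval $[0,\eta/3]$ and price 3. An easy type has mass $\eta$, interval $[1/2,1]$ and price $4/\eta$. Write $g(w)=\beta w$.

If the hard type receives positive reliability, Lemma 1 gives $\beta\ge9/\eta$. Then $g>4/\eta$ throughout $[1/2,1]$, so the easy type receives reliability 1. This loses at least $\eta(2/\eta-1)>1$. Otherwise the loss is at least $(1-\eta)(A_n(\eta/3)-1/L-\eta)$, and $A_n(\eta/3)\ge1-\eta$ for large $n$. □

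## 4 How much must a symmetric swarm be paid?

Comparing an agent with many peers at once allows a curved $g$. The next theorem says how much this helps. Set

$$\alpha=\begin{cases}1,&L=2,\\2,&L\ge3,\end{cases}\qquad \gamma=\alpha-\tfrac12,\qquad d=\min\{n,\log B\}.$$

**Theorem 3 (Optimal loss of symmetric allocations).** *Let $n\ge2$ and $B\ge3$.*

*(a) There is a workload on which, for every $m$ and every rule, each symmetric allocation implemented within budget $B$ has loss $\Omega(d^{-\gamma})$. The rule may depend on the workload.*

*(b) If $B\ge(mn)^3$, there is a nonnegative rule whose total payment never exceeds $B$ and which implements, on every workload, a symmetric allocation with loss $O(d^{-\gamma})$.*

**Why the budget enters logarithmically.** A budget of $B$ forces $g$ to behave like a polynomial of degree $O(d)$ on an interval of length about $\sqrt{d/n}$. We fill that interval with types on which extra computation is wasteful. Avoiding the waste bounds $g$ from above at one point of each type, and truthfulness bounds it from below there. A bounded polynomial of low degree cannot rise quickly from zero. Some useful computation on the hardest questions therefore goes unbought. Appendix B gives the proof, and Appendix C constructs the matching rule.

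**Why a third option helps.** With two options, $g$ is odd. A bound on $[0,V]$ is then a bound on $[-V,V]$, and a polynomial of degree $d$ needs distance about $V/d$ to rise from an interior zero. With more options, zero is only an endpoint, where distance $V/d^2$ suffices.

The same argument limits rules built from small groups.

**Proposition 4 (Small comparison groups).** *For all $n\ge2$ and $k\ge1$, there is a workload on which every symmetric allocation implemented by a $k$-peer rule has loss $\Omega(\min\{1,\sqrt n/k^{\alpha}\})$, for every $m$ and every budget.*

Vanishing worst-case loss in symmetric equilibrium thus requires $k\gg n^{1/2}$ for two options and $k\gg n^{1/4}$ for more.

## 5 Can unequal roles replace an answer key?

Theorem 3 uses the fact that all agents have the same reliability on a question. Removing that restriction changes the answer.

**Theorem 5 (Seven reference agents).** *For $n\ge8$ and every $m$, there is a nonnegative rule with total payment $O(mn^6)$ that implements, on every workload, an allocation with loss $O(n^{-1/2})$. All but seven agents use the same reliability on each type.*

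Suppose two agents have reliabilities $a+\Delta$ and $a$. Let $X=e_R-e_{R'}$ be the difference of the unit vectors indexed by their reports. By (1),

$$\mathbb E[X\mid Y=y]=\Delta\,(e_y-\mathbf 1/L). \tag{3}$$

The unknown difficulty $a$ cancels. If $\Delta$ equals a known number $\delta$, then $X/\delta+\mathbf 1/L$ is an unbiased answer key. It can be used for payment as in surrogate scoring (Natarajan et al., 2013; Liu & Chen, 2018).

The task is to create a known gap on a question of unknown type. We leave three agents unpaid, so they use the cheapest setting. Four others receive a marginal payment proportional to $\Delta(1-\Delta^2/\delta^2)$, which can be estimated from reports alone. In a suitable equilibrium, either $\Delta$ is close to $\delta$ or almost nothing can be gained from computation on that question. Appendix D proves this.

When $m$ is polynomial in $n$, the budget of Theorem 5 leaves symmetric allocations with worst-case loss $\Omega((\log n)^{-\gamma})$. To guarantee loss $O(n^{-1/2})$, they need budget $\exp(\Omega(n))$ for two options and $\exp(\Omega(n^{1/3}))$ for more.

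## 6 Toward allocating computation in large swarms

**Scope of the lower bounds.** They concern truthful symmetric allocations and payments based on answers. They do not cover rules that also read token meters or difficulty reports, or equilibria in which effort on one question depends on other questions. The hard workloads contain settings whose total cost exceeds the value of an answer.

**Scope of the constructions.** Theorems 3(b) and 5 establish that a good equilibrium exists. They do not exclude other equilibria or show that learning finds a good one. Both use the exact channel (1) and risk-neutral agents. The three unpaid agents in Theorem 5 are indifferent among reports.

**A stronger benchmark.** Letting the planner in (2) choose unequal reliabilities adds only $O(\sqrt{\log n/n})$ to the loss (Appendix A). The advantage in Theorem 5 therefore comes from incentives.

**Conclusion.** Calibrating a reward can sustain effort on one kind of question. Extending that guarantee to efficient effort on mixed workloads is exponentially expensive, in the worst case, when all agents behave alike. Seven specialized agents are enough to make a nearly efficient equilibrium affordable at polynomial budget.

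## AI USE STATEMENT

An AI system derived and wrote this paper. All results are analytic, and the proofs have not been machine-checked.

## A PLURALITY ACCURACY AND BEST RESPONSES

Let $\omega_y(z)$ be the probability that label $y$ wins the vote on report vector $z$, and let $N_y$ count its votes. For a single report put $\chi_y(z)=L\mathbf 1\{z=y\}-1$, so that $P_v(z\mid y)=(1+v\chi_y(z))/L$. This formula extends $P_v$ and the polynomial $A_k(v)$ to complex $v$.

**Lemma 6 (Plurality accuracy).** *There is $C_1\ge1$, depending only on $L$, such that for every $k\ge1$ and $v\in[0,1]$:*

1. *$0\le A_k'(v)\le k$, and $A_k'(v)\le\frac12\sqrt{kL}$ if $v\le1/2$;*
2. *$A_k'(0)=\Omega(\sqrt k)$ and $A_k'(v)\ge A_k'(0)(1-C_1\sqrt k\,v)$;*
3. *$1-A_k(v)\le Le^{-kv^2/2}$.*

*Proof.* (1) Turning one wrong vote into a correct one raises the expected value of $\omega_Y$ by a number in $[0,1]$. By symmetry and the product rule, that number is $\kappa A_k'(v)/k$. For $v\le1/2$, one signal has Fisher information

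$$\frac{(1-1/L)^2}{p(v)}+\frac{L-1}{L(1-v)}\le L.$$

Since $\omega_Y$ has variance at most $1/4$, Cauchy–Schwarz gives the second bound.

(2) Differentiating at zero and averaging over $y$ gives

$$A_k'(0)=\frac1L\sum_y\mathbb E_0[\omega_y\cdot(LN_y-k)]=\mathbb E_0\max_yN_y-\frac kL\ \ge\ \frac12\mathbb E_0|S|,$$

where $S=N_1-k/L$. Hölder's inequality yields $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}=\Omega(\sqrt k)$.

For complex $v$, Cauchy–Schwarz gives $\sum_z|P_v(z\mid y)|\le(1+(L-1)|v|^2)^{1/2}$. Hence $|A_k(v)|\le e^{2L}$ for $|v|\le2/\sqrt k$, and Cauchy's estimate gives $|A_k''|=O(k)$ on $[0,1/\sqrt k]$. This proves the inequality on that interval. Beyond it, the right side is nonpositive.

(3) For $b\ne Y$, the difference $N_Y-N_b$ is a sum of $k$ independent variables in $[-1,1]$ with mean $v$. Apply Hoeffding's inequality and a union bound. □

Throughout, write $\lambda=A_n'(0)=\Theta(\sqrt n)$.

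**Lemma 7 (Best responses).** *Let an agent's payment be a sum of terms that each involve one question. Suppose that, given the others' behavior, its expected payment on a type-$\theta$ question is a constant plus $\kappa G(v)\Pr(\text{its report is correct})$. Here $G$ is continuous, $G(v)\ge0$, and $v$ maximizes $\int_{a_\theta}^wG-c_\theta(w)$ over $w\in[a_\theta,b_\theta]$. Then reliability $v$ with truthful reporting is a best response on that question.*

*Proof.* Other questions carry no information about this one, so it can be optimized separately. At reliability $w$, no report is correct with probability above $p(w)$, and truthful reporting attains this. It remains to maximize $G(v)w-c_\theta(w)$. Optimality of $v$ and convexity give

$$\int_v^{v+s(w-v)}G\le s\,(c_\theta(w)-c_\theta(v)),\qquad 0<s<1.$$

Divide by $s$ and let $s\to0$. □

**The answer-key baseline.** Paying every agent $\omega_Y$ gives $G=A_n'/n$. By Lemma 7, this implements a maximizer in (2).

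**Proof of Lemma 1.** Let $h_{it}(z)$ be the expectation of $\pi_i$ when the reports on question $t$ are fixed at $z\in[L]^n$ and the other questions follow the equilibrium. Define

$$g_{it}(w)=\frac1L\sum_{y,z}h_{it}(z)\Big(\mathbf 1\{z_i=y\}-\frac1L\Big)\prod_{j\ne i}P_w(z_j\mid y),\qquad g=\frac1m\sum_{i,t}g_{it}. \tag{4}$$

Each peer contributes one affine factor, which sums to 1 in any term not involving that peer. This gives the degree bounds. At $w=0$ the sum over $y$ vanishes. For $L=2$, negating $w$ and exchanging the two values of $y$ preserves the product and negates the bracket, so $g$ is odd.

Suppose agent $i$ changes its reliability on question $t$ by $x$ whenever that question has type $\theta$. Its expected payment changes by $\mu_\theta xg_{it}(v_\theta)$. At price $r$, its expected cost changes by $\mu_\theta xr/n$. Taking each feasible sign of $x$, summing over $i$ and averaging over $t$ proves part 3.

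Sending a uniformly random report instead changes the payment by $-\mu_\theta v_\theta g_{it}(v_\theta)$ at unchanged cost. Together with $g(0)=0$, this proves part 2. □

**Unequal reliabilities in the benchmark.** Let $v_1,\dots,v_n$ have mean $\bar v$. By convexity they cost at least $nc_\theta(\bar v)$. Accuracy is the expectation of a fixed $[0,1]$-valued function of the number of correct signals. For independent bits with means $p_i$ and average mean $\bar p$, Ehm (1991) bounds the total variation distance between their sum and $\mathrm{Bin}(n,\bar p)$ by $\sum_i(p_i-\bar p)^2/((n+1)\bar p(1-\bar p))$. Since $\sum_i(v_i-\bar v)^2\le n\bar v(1-\bar v)$, this is at most $L\bar v$ here. The gain over common reliability $\bar v$ is therefore at most $L\min\{\bar v,e^{-n\bar v^2/2}\}=O(\sqrt{\log n/n})$.

## B LOWER BOUNDS

We use Bernstein's inequality: a real trigonometric polynomial $F$ of degree at most $r$ satisfies $\|F'\|_\infty\le r\|F\|_\infty$ (DeVore & Lorentz, 1993).

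**Lemma 8 (Hard types).** *For every integer $D\ge1$ and $V\in(0,1/2]$, there is a workload $\nu$ with the following property. Let a rule implement a symmetric allocation on a workload $\mu\ge\nu/2$. Suppose its curve $g$ is within $\lambda/16$ on $[0,V]$ of a real polynomial $Q$ of degree at most $D$, where $Q(0)=0$ and $Q$ is odd if $L=2$. Then the loss is $\Omega(\min\{1,\sqrt n\,V/D^\alpha\})$.*

*Proof.* Put $N=20D$, $\Lambda=\sqrt{nL}$ and $w_j=V\sin^\alpha(j\pi/(2N))$. For $1\le j\le N$, type $j$ has interval $[w_{j-1},w_j]$, price $\Lambda j^3$ and $\nu$-mass $1/(4j^2)$. Type 0 has the remaining mass, which exceeds $1/2$. Its price is $\lambda/4$ and its interval is $[0,b]$, where

$$b=\min\Big\{V\sin^\alpha(\eta/D),\ \frac1{2C_1\sqrt n}\Big\}.$$

The constant $\eta\in(0,1]$ depends only on $L$ and is fixed below. Every type contributes a nonnegative amount to the loss of a symmetric allocation.

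**Case 1: some type $j\ge1$ receives its upper endpoint.** We first check that

$$w_j-w_{j-1}\ge\frac{V}{2jN^\alpha}.$$

Use $\sin x\ge2x/\pi$ on $[0,\pi/2]$. For $\alpha=1$, the width is

$$2V\sin\frac{(2N-2j+1)\pi}{4N}\,\sin\frac{\pi}{4N}\ \ge\ \frac{V(2N-2j+1)}{2N^2},$$

and $j(2N-2j+1)\ge N$. For $\alpha=2$, it is $V\sin\frac{(2j-1)\pi}{2N}\sin\frac\pi{2N}\ge V/N^2$.

By Lemma 6, $A_n'\le\Lambda/2$ on $[0,V]$. Comparing with the lower endpoint, type $j$ contributes at least

$$\frac1{8j^2}\cdot\frac{\Lambda j^3}2\cdot\frac V{2jN^\alpha}=\frac{\Lambda V}{32N^\alpha}.$$

**Case 2: no type $j\ge1$ receives its upper endpoint.** By Lemma 1, each cell $[(j-1)\pi/(2N),\,j\pi/(2N)]$ contains an angle $\varphi_j$ with $0\le g(V\sin^\alpha\varphi_j)\le\Lambda j^3$. Thus $|Q(V\sin^\alpha\varphi_j)|\le2\Lambda j^3$. Define

$$K(\varphi)=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^4,\qquad F(\varphi)=Q(V\sin^\alpha\varphi)\,K(\varphi).$$

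Then $F$ is a trigonometric polynomial of degree at most $6D$. We have $K\le1$ everywhere, and $\sin\varphi_j\ge j/(40D)$ for $j\ge2$. Hence $K(\varphi_j)\le(40/j)^4$ and $|F(\varphi_j)|\le2\cdot40^4\Lambda$ for all $j$.

The function $|F|$ is even and $\pi$-periodic; for $\alpha=1$ this uses that $Q$ is odd. Its maximum is therefore attained in one of the cells. Each cell has length $\pi/(40D)$, so Bernstein's inequality gives

$$\|F\|_\infty\le2\cdot40^4\Lambda+\frac{6\pi}{40}\|F\|_\infty.$$

Thus $\|F\|_\infty=O(\Lambda)$. Since $F(0)=0$, a second application gives $|F(\varphi)|=O(\eta\Lambda)$ on $[0,\eta/D]$. On that interval $K\ge(\sin1)^4>1/4$.

As $\Lambda=O(\lambda)$, we can fix $\eta$ so that $|Q|\le\lambda/16$ on $[0,b]$. Then $g\le\lambda/8$ there, which is below the price of type 0. By Lemma 1, type 0 receives reliability zero. But $A_n'\ge\lambda/2$ on $[0,b]$ by Lemma 6. Type 0 has $\mu$-mass at least $1/4$, so it contributes at least $\lambda b/16=\Omega(\min\{1,\sqrt nV/D^\alpha\})$. □

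**Proof of Proposition 4.** Apply Lemma 8 with $D=k$, $V=1/2$, $\mu=\nu$ and $Q=g$. □

**Lemma 9 (A budget limits the effective degree).** *Let $1\le D\le n$ be an integer, $u=\sqrt{D/n}/(2L)$ and $V=u/(4L)$. Suppose the workload gives mass $1/2$ to a type whose interval is the single point $u$. If a symmetric allocation is implemented within budget $B$, then the Taylor polynomial of $g$ of degree $D-1$ at zero is within $6L^2B\,2^{-D}$ of $g$ on $[0,V]$.*

*Proof.* Let $P^*(z)=L^{-1}\sum_y\prod_jP_u(z_j\mid y)$ be the law of the reports on that type. Jensen's inequality gives

$$\sum_z|h_{it}(z)|P^*(z)\le2\,\mathbb E|\pi_i|. \tag{5}$$

Fix $i$ and $z$. Put $S_y=\sum_{j\ne i}\chi_y(z_j)$ and $S=\max_yS_y$. Since $\sum_yS_y=0$, we have $|S_y|\le(L-1)S$. For complex $|w|\le u/L$, the inequality $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ gives

$$L^{n-1}\prod_{j\ne i}|P_w(z_j\mid y)|\le\exp(uS+nu^2/2).$$

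In $P^*$, keep only a label attaining $S$. Agent $i$'s factor is at least $1/(2L)$, and $1+x\ge e^{x-x^2}$ for $x\ge-1/2$. Therefore

$$L^{n-1}P^*(z)\ge\frac1{2L^2}\exp(uS-nL^2u^2).$$

The ratio of the two left sides is at most $2L^2e^{2nL^2u^2}=2L^2e^{D/2}$. By (4) and (5), $|g(w)|\le4L^2Be^{D/2}$ on the disc $|w|\le4V$. Cauchy's estimate bounds the Taylor remainder on $[0,V]$ by $4L^2Be^{D/2}\sum_{r\ge D}4^{-r}\le6L^2B\,2^{-D}$. □

**Proof of Theorem 3(a).** Let $D_0$ be the least positive integer with $6L^2B\,2^{-D_0}\le\lambda/16$, and put $D=\min\{n,D_0\}=O(d)$. Take $u,V$ from Lemma 9 and $\nu$ from Lemma 8. Let $\mu$ be the equal mixture of $\nu$ and the single-point type $u$.

The Taylor polynomial satisfies the hypothesis of Lemma 8. This follows from Lemma 9 if $D=D_0$, and from $\deg g\le n-1$ if $D=n$. Finally, $\sqrt nV/D^\alpha=D^{-\gamma}/(8L^2)$. □

## C THE MATCHING SYMMETRIC RULE

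**Estimable polynomials.** Call a polynomial $f$ *$(k,M)$-estimable* if $f(v)=\mathbb E\,h(\xi_1,\dots,\xi_k)$ for some $h:\{0,1\}^k\to[-M,M]$, where the $\xi_j$ are independent bits of mean $p(v)$. This is a polynomial identity, so it holds on all of $[-\rho,1]$, where $\rho=1/(L-1)$. Sums can reuse bits, and products use disjoint groups of bits.

Given which votes are correct, the wrong votes are uniform whatever $v$ is. So $A_k$ is $(k,1)$-estimable by a $[0,1]$-valued function. Put

$$\psi_k=\frac{LA_k-1}{L-1}.$$

Then $\psi_k$ is $(k,1)$-estimable. By differentiation, $A_k'$ and $\psi_k'$ are $(k-1,k)$-estimable. Lemma 6 shows that $\psi_k$ increases from 0 to 1 on $[0,1]$, with

$$\psi_k(v)=\Omega(\min\{1,\sqrt k\,v\}),\qquad\int_0^1(1-\psi_k)=O(k^{-1/2}). \tag{6}$$

Suppose $P$ has degree at most $r$ and $|P|\le M$ on $[0,1]$. Its coefficients in the Chebyshev basis $T_j(2x-1)$ are at most $2M$ in absolute value. The monomial coefficients of $T_j(2x-1)$ have absolute sum $|T_j(-3)|\le6^j$. Hence

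$$P(\psi_k)\text{ is }(rk,\ 3M6^r)\text{-estimable}. \tag{7}$$

**Lemma 10 (From a curve to a rule).** *Let $g$ be $(n-1,M)$-estimable and nonnegative on $[0,1]$, with $g(0)=0$ and $g$ odd if $L=2$. There is a nonnegative rule with total payment at most $16mnM$ that implements, on every workload, a symmetric allocation with loss at most $\int_0^1|g-A_n'|$.*

*Proof.* We first find an $(n-1,4nM)$-estimable $H$ with

$$H(v)-H(-\rho v)=g(v). \tag{8}$$

For $L=2$, take $H=g/2$.

For $L\ge3$, let $h$ estimate $g$. Given $\tau\in[-\rho,1]$, independently replace each bit $\xi_j$ by a bit with conditional mean $(1-\tau)/L+\tau\xi_j\in[0,1]$. The new bits have mean $p(\tau v)$. Averaging $h$ over the replacement gives an estimator $h_\tau$ of $g(\tau v)$.

We have $h_0\equiv g(0)=0$, and each conditional mean is within $|\tau|$ of $1/L$. Coupling the bits gives $|h_\tau|\le2nM|\tau|$. Since $\rho\le1/2$, the series $H(v)=\sum_{j\ge0}g((-\rho)^jv)$ is $(n-1,4nM)$-estimable. It satisfies (8) by telescoping.

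Let $h^*$ estimate $H$. On question $t$, pay agent $i$

$$\frac\kappa n\Big(4nM+h^*\big((\mathbf 1\{R_j^t=R_i^t\})_{j\ne i}\big)\Big)\in[0,16M].$$

Suppose the peers are truthful at reliability $v$. Given the label and agent $i$'s report, the agreement bits are independent. Their mean is $p(v)$ if that report is correct and $p(-\rho v)$ otherwise. By (8), the expected payment has the form in Lemma 7 with $G=g/n$.

The rule therefore implements any choice of maximizers $v_\theta$ of $\int_0^wg-nc_\theta(w)$. For every feasible $w$, welfare at $w$ exceeds welfare at $v_\theta$ by at most $\int_{v_\theta}^w(A_n'-g)$. □

**Lemma 11 (A nearly efficient curve).** *Let $q$ be a positive odd integer with $13q\le n-1$. Some $g$ satisfies the hypotheses of Lemma 10 with $M=ne^{O(q)}$ and $\int_0^1|g-A_n'|=O(q^{-\gamma})$.*

*Proof.* Put $k=\lfloor(n-1)/(13q)\rfloor=\Theta(n/q)$ and $\psi=\psi_k$. We use the Jackson-type kernel

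$$J(x)=\Big(\frac{\sin(q\arcsin x)}{qx}\Big)^6.$$

It is an even polynomial of degree $6(q-1)$ with $J(0)=1$. On $[-1,1]$ it satisfies $0\le J(x)\le\min\{1,(q|x|)^{-6}\}$. For $|x|\le1/q$ it is at least $(2/\pi)^6$.

**Three or more options.** By (6), some $\Gamma=O(\sqrt q)$ satisfies $\Gamma\psi(v)\ge\min\{1,C_1\sqrt n\,v\}$ on $[0,1]$. Define

$$P(x)=J(\sqrt x)(1-x)(1-\Gamma x),\qquad g=A_n'-\lambda P(\psi).$$

Here $P$ is a polynomial of degree at most $3q$, so (7) gives the required estimability. Also $g(0)=0$.

If $\Gamma\psi(v)\ge1$, then $P(\psi(v))\le0$, so $g(v)\ge0$. Otherwise Lemma 6 gives

$$\lambda P(\psi(v))\le\lambda(1-\Gamma\psi(v))\le\lambda(1-C_1\sqrt n\,v)\le A_n'(v),$$

and again $g(v)\ge0$.

On $[0,1]$ we have $|P(x)|=O\big((1-x)\min\{1,(q^2x)^{-2}\}\big)$. By (6), the integral of $|P(\psi)|$ is $O(q^{-2}k^{-1/2})$ over $[0,k^{-1/2}]$ and $O(q^{-4}k^{-1/2})$ over the rest of $[0,1]$. Multiplying by $\lambda=O(\sqrt n)$ gives $O(q^{-3/2})$.

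**Two options.** Now $\psi$ is odd. The probability that a vote is pivotal gives $A_j'(v)=A_j'(0)(1-v^2)^{\lfloor(j-1)/2\rfloor}$ for every $j\ge1$. Hence $A_n'=f(\psi)\psi'$ on $[0,1]$, where $f$ is nonnegative and nonincreasing, with $f(0)=O(\sqrt{n/k})=O(\sqrt q)$.

Define $s(x)=\int_0^{x/2}J\big/\int_0^1J$. This odd polynomial has degree at most $6q$ and increases from $-1$ to $1$ on $[-2,2]$. The bounds on $J$ give

$$\int_{-2}^2|s-\operatorname{sgn}|=\frac{4\int_0^1xJ(x)\,dx}{\int_0^1J(x)\,dx}=O(1/q).$$

For $t\in[0,1]$, put $P_t(x)=s(x)\,(s(x+t)-s(x-t))/2$. It is odd and takes values in $[0,1]$ on $[0,1]$. Replacing $s$ by $\operatorname{sgn}$ turns it into $\mathbf 1\{x<t\}$ almost everywhere on $[0,1]$. Thus $\int_0^1|P_t(x)-\mathbf 1\{x<t\}|\,dx=O(1/q)$.

Let $t(\sigma)$ be the length of $\{x\in[0,1]:f(x)>\sigma\}$. Then $f(x)=\int_0^{f(0)}\mathbf 1\{x<t(\sigma)\}\,d\sigma$ almost everywhere. Define

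$$P=\int_0^{f(0)}P_{t(\sigma)}\,d\sigma,\qquad g=P(\psi)\,\psi'.$$

The polynomial $P$ is odd, has degree at most $12q$, and lies in $[0,f(0)]$ on $[0,1]$. So $g$ is odd and nonnegative on $[0,1]$. By (7), it is $(13qk,ne^{O(q)})$-estimable. Substituting $x=\psi(v)$ gives

$$\int_0^1|g-A_n'|=\int_0^1|P-f|=O(f(0)/q)=O(q^{-1/2}).\qquad\square$$

**Proof of Theorem 3(b).** Lemmas 10 and 11 give loss $O(q^{-\gamma})$ with total payment at most $mn^2e^{O(q)}\le B^{2/3}e^{O(q)}$. If $d$ exceeds a sufficiently large constant, choose an odd $q=\Theta(d)$ small enough that $13q\le n-1$ and the total is at most $B$. Otherwise pay nothing, which loses at most $1=O(d^{-\gamma})$. □

## D THE RULE WITH REFERENCE AGENTS

This appendix proves Theorem 5. Set $\varepsilon=n^{-1/2}$, $\delta=\varepsilon^3$ and $K=4\varepsilon/\delta^2$. Designate three *low* agents, four *high* agents and $n'=n-7$ *workers*. Payments add over questions, so fix one question with interval $[a,b]$ and cost $c$. Subtracting a constant from $c$ changes neither incentives nor loss, so assume $c(a)=0$.

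**Payments.** Low agents receive nothing. For a high agent $i$, pair the other three high agents with the low agents, and form the difference vectors $X_1,X_2,X_3$ of Section 5. Pay agent $i$

$$\kappa K\,X_1(R_i)\Big(1-\frac{\kappa\langle X_2,X_3\rangle}{\delta^2}\Big).$$

For the workers, fix one high–low pair with difference vector $X$, and let $z$ be the workers' reports. Pay each worker

$$\frac1\delta\sum_yX(y)\,\omega_y(z).$$

These payments have absolute value $O(n^{11/2})$ and $O(n^{3/2})$, respectively. Adding constants makes them nonnegative, with total $O(mn^6)$.

**Equilibrium.** Reliability $a$ with truthful reporting is a best response for each low agent.

Suppose the other high agents are truthful at reliability $a+\Delta$. Given the label, $X_1,X_2,X_3$ and $R_i$ are independent. By (3), $\kappa\langle X_2,X_3\rangle$ has conditional mean $\Delta^2$. So agent $i$'s expected payment is a constant plus $\kappa G(\Delta)\Pr(R_i=Y)$, where

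$$G(\Delta)=K\Delta(1-\Delta^2/\delta^2).$$

Choose $\Delta\in[0,b-a]$ to maximize $\int_0^\Delta G-c(a+\Delta)$. Since $G<0$ beyond $\delta$, we have $\tau:=\Delta/\delta\in[0,1]$ and $G(\Delta)\ge0$. Lemma 7, applied to $w\mapsto G(w-a)$, shows that every high agent is best responding. Comparison with $\Delta=0$ bounds its cost by $\int_0^\delta G=\varepsilon$.

By (3), each worker's expected payment is a constant plus $\tau$ times the accuracy of the workers' vote. Write $A=A_{n'}$, and choose $v$ to maximize $\tau A(w)-n'c(w)$ over $[a,b]$. Lemma 7, applied to $\tau A'/n'$, shows that truthful reporting at reliability $v$ is a best response for every worker.

**The workers' choice is nearly efficient.** Put $W(w)=A(w)-n'c(w)$. We claim that

$$W(v)\ge\max_wW(w)-\varepsilon. \tag{9}$$

If $\tau\ge1-\varepsilon$, the objective maximized by $v$ lies between $W-\varepsilon$ and $W$, and (9) follows.

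Suppose $\tau<1-\varepsilon$. Optimality of $v$ gives $n'c(v)\le\tau(A(v)-A(a))$, so $W(v)\ge W(a)$. Since $A'\le n'$, every feasible $w\le a+\delta$ has $W(w)\le W(a)+n\delta=W(a)+\varepsilon$. If $a+\delta$ is feasible, optimality of $\Delta$ gives

$$c(a+\delta)\ge\int_\Delta^\delta G=\varepsilon(1-\tau^2)^2\ge\varepsilon^3=\delta.$$

By convexity, $c(w)\ge w-a$ for every feasible $w\ge a+\delta$, and hence $W(w)\le W(a)$. This proves (9).

**Counting all $n$ votes.** Let the workers share any reliability $w$. The seven reference votes can affect correctness only if $|N_Y-N_y|\le7$ among the workers for some $y\ne Y$. For $w\le1/2$, the summands of $N_Y-N_y$ are bounded and have variance $\Omega(1)$, so the Berry–Esseen theorem bounds this probability by $O(n^{-1/2})$. For $w>1/2$, Hoeffding's inequality gives the same bound.

The benchmark in (2) is therefore at most $\max_wW(w)+O(\varepsilon)$. Equilibrium welfare is at least $W(v)-O(\varepsilon)$, including the high agents' total cost of at most $4\varepsilon$. By (9), every type loses $O(n^{-1/2})$. □
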